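\documentclass[11pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\red}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}

\title{Competing with a Clairvoyant in the\\ Unit-Cost Data Validation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precedence constraints recorded for a scheduling instance often include unnecessary ones, and an expert can be asked which of them may be dropped. In the Data Validation Problem (DVP) of Finnah, G\"onsch and Otto, a policy spends a budget $T$ on probing edges in the transitive reduction of a transitive precedence graph. A successful probe deletes the edge and earns its weight. For arbitrary success probabilities, the best known approximation ratio, due to Tinguely and van der Heijden, is exponential in $T$.

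We study unit probing costs and ask what a constant factor more probes can achieve. With $(1+\delta)T$ probes, for a small constant $\delta>0$, an exponential ratio is unavoidable in polynomial time under the randomized Gap-ETH, even if only one edge has positive weight. In contrast, with $O(T/\eps)$ probes, a randomized polynomial-time policy leaves in expectation at most $1+\eps$ times the edge weight left by a \emph{clairvoyant} who knows all outcomes and has $T$ probes. This holds on every transitive acyclic graph and for every outcome, and the policy does not use the probabilities.

With $O(T/\eps)$ probes we can also optimize the schedule itself. Against the same clairvoyant, the expected ratio is $1+\eps$ for the makespan or the total weighted completion time with unlimited machines. It is $2+\eps$ for the makespan on identical machines, and $2+\eps$ and $4+\eps$ for the weighted completion time on one machine and on identical machines, respectively. Finally, if the clairvoyant can delete a prescribed set of edges with $T$ probes, a deterministic policy deletes it with $3T$ probes. For a single edge $2T$ probes suffice, and no deterministic policy achieves a smaller factor.
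\end{abstract}

\section{Introduction}\label{sec:intro}

Approximation algorithms for scheduling with precedence constraints take the partial order on the tasks as given. In applications, this order is often a cautious guess: a precedence is kept because nobody has checked that it can be dropped. An expert can check it, but has time for few questions. How much is lost by not knowing in advance which questions are worth asking? We show that, when all questions cost the same, a constant factor more questions makes up for this ignorance for several classical objectives.

Our setting is the \emph{Data Validation Problem (DVP)} of Finnah, G\"onsch and Otto~\cite{FGO}, in the notation of Tinguely and van der Heijden~\cite{TH}. The input is a budget $T\in\NN$ and a transitive directed acyclic graph (DAG) $G=(V,E)$ with $n$ vertices and $m$ edges. Every edge $e$ has a weight $w_e\ge0$, a probing cost $\tau_e$ and a hidden outcome $\omega_e\in\{0,1\}$, which is $1$ with probability $p_e$, independently of the other edges. Let $E'$ be the current edge set, initially $E$. Its \emph{transitive reduction} $\red(E')$ consists of the edges whose endpoints are joined by no other path in $E'$. An edge is \emph{available} if it lies in $\red(E')$ and has not been probed. A \emph{policy} adaptively probes available edges of total cost at most $T$. If $\omega_e=1$, the probe \emph{succeeds}, $e$ is removed from $E'$, and the policy earns $w_e$. Otherwise the probe \emph{fails} and $e$ stays. The goal is to maximize the expected reward, or equivalently to minimize the expected \emph{remaining weight} $w(E')$. Unless stated otherwise, we assume \emph{unit costs}, $\tau_e=1$, so that $T$ counts probes.

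The edge weights are a proxy for the quality of the schedule that is computed after the validation, and we also consider that quality directly. Each task $v\in V$ then has a duration $d_v>0$ and a weight $w_v\geq0$. After probing, the policy outputs a non-preemptive schedule on $\mu$ identical machines that respects $E'$. Its cost is the \emph{makespan} $\max_v C_v$ or the \emph{weighted completion time} $\sum_v w_vC_v$, where $C_v$ is the time at which $v$ completes. We speak of \emph{unlimited machines} if $\mu=n$. In this case the optimal makespan is the length of a critical path.

Our benchmark is a \emph{clairvoyant} who knows $\omega$. Call $R\subseteq E$ \emph{$\omega$-removable} if $\omega_e=1$ for all $e\in R$ and $E\setminus R$ is transitive. Removing an edge of the transitive reduction preserves transitivity, so every run of every policy removes such a set. Conversely, the clairvoyant can remove any such set $R$ with $|R|$ probes \cite[Lemma~9]{TH}. For each of the three minimization objectives, $\opt_T(\omega)$ denotes the least cost attainable on $E\setminus R$, over all $\omega$-removable sets $R$ with $|R|\le T$. No policy with $T$ probes has a smaller cost on the outcome $\omega$.

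Finnah et al.~\cite{FGO} formulated DVP as a dynamic program, designed heuristic policies, and demonstrated their benefit for automobile assembly. Tinguely and van der Heijden~\cite{TH} gave the first worst-case guarantees: an $m$-approximation of the reward for uniform costs and probabilities, and a $2T/p_{\min}^T$-approximation in general, where $p_{\min}$ is the least positive success probability. They also ruled out a ratio of $2^{(\log n)^{1-\delta}}$ under the Almost-Exponential Time Hypothesis. This leaves open whether the exponential dependence on $T$ is needed. We are not aware of an earlier approximation guarantee for the resulting schedule.

\subsection{Our results}

We first show that the exponential dependence is needed, even with a slightly larger budget.

\begin{theorem}\label{thm:hard}
There are constants $p,\delta\in(0,1)$ with the following property. Consider unit-cost DVP instances with $T\le m$ and $p_e\in\{0,p,1\}$, in which one edge has weight $1$ and all others have weight $0$. It is NP-hard to distinguish whether some policy with $T$ probes has expected reward at least $1-2^{-\delta m}$, or every policy with $(1+\delta)T$ probes has expected reward at most $2^{-\delta m}$. Moreover, compared with an optimal policy with $T$ probes, no polynomial-time policy with $(1+\delta)T$ probes is
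\begin{enumerate}[label={(\arabic*)}]
\item\label{it:poly} an $m^{O(1)}$-approximation of the reward, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;
\item\label{it:exp} a $2^{\delta' m}$-approximation of the reward, for some constant $\delta'>0$, assuming the randomized Gap-ETH;
\item\label{it:make} a $(2-\eps)$-approximation of the expected makespan with unlimited machines, for any fixed $\eps>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

Here $p_{\min}$ is a constant. So under the randomized Gap-ETH, the ratio $2T/p_{\min}^T$ of~\cite{TH} is optimal on these instances up to the constant in the exponent.

Our main result is that a larger constant factor in the budget suffices to compete with the clairvoyant.

\begin{theorem}\label{thm:main}
Assume unit costs. For each row of the table below there is a randomized policy which, given $N\in\NN$, makes at most $qN$ probes and runs in time polynomial in $N$ and the input size. It uses neither $T$ nor the success probabilities. For every outcome $\omega$ and every $T<N/2$, its expected cost is at most
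\[
\alpha\cdot\frac{N}{N-2T}\cdot\opt_T(\omega).
\]
\begin{center}\upshape
\begin{tabular}{llcc}
\hline
Objective & Machines & $\alpha$ & $q$\\
\hline
remaining weight & -- & $1$ & $2$\\
makespan & unlimited & $1$ & $2$\\
makespan & identical & $2$ & $2$\\
weighted completion time & unlimited & $1$ & $4$\\
weighted completion time & one & $2$ & $4$\\
weighted completion time & identical & $4$ & $4$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

For $\eps\in(0,1]$, the choice $N=\lceil2(1+\alpha/\eps)T\rceil$ gives the ratio $\alpha+\eps$ with $O(T/\eps)$ probes. The bound holds for each $\omega$, so the outcomes may have unknown probabilities and arbitrary correlations. If the probing costs lie in $[1,\rho]$, the same policies need a budget of at most $\rho qN$.

The two factors $\alpha=2$ are optimal in polynomial time even when every probe fails, assuming the variant of the Unique Games Conjecture used in~\cite{BK,Sve}. The factor $4$ comes from the rounding in~\cite{QS}; without probing, a smaller factor is known~\cite{Li}.

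For the reward, the first row gives an additive guarantee. If an optimal policy with $T$ probes earns $W^*$ in expectation, we earn at least $W^*-\eps(w(E)-W^*)$ with $O(T/\eps)$ probes. A constant-factor approximation of $W^*$ on all instances should not be expected, since the reduction from Densest $k$-Subgraph in~\cite{TH} loses only a factor $O(c^2)$ when the budget is multiplied by $c$.

In the first two rows, the trade-off between probes and cost is optimal up to a constant factor.

\begin{proposition}\label{prop:tight}
For all integers $B\ge T\ge1$ there is a unit-cost instance on which every policy with $B$ probes has expected cost at least $\big(1+\frac{T}{32B}\big)\EE[\opt_T(\omega)]$. This holds for the remaining weight and for the makespan with unlimited machines.
\end{proposition}

When the edges to be removed are prescribed, we need no randomness and obtain better constants.

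\begin{theorem}\label{thm:prescribed}
Assume unit costs. There is a deterministic polynomial-time policy which, given $S\subseteq E$, has the following property for every $\omega$. If $S$ is contained in an $\omega$-removable set $R$, then the policy removes all of $S$ with at most $3|R|$ probes, and with at most $2|R|$ probes if $|S|=1$. No deterministic policy achieves a factor smaller than $2$, even for $|S|=1$.
\end{theorem}

\begin{corollary}\label{cor:double}
For unit costs and arbitrary success probabilities, a polynomial-time policy with $2T$ probes earns in expectation at least a $1/k$ fraction of the reward of the clairvoyant with $T$ probes, where $k\le m$ is the number of edges of positive weight.
\end{corollary}

In particular, on the instances of Theorem~\ref{thm:hard}, a policy with $2T$ probes does at least as well as the clairvoyant with $T$ probes.

Theorem~\ref{thm:main} rests on a property of transitive DAGs (Lemma~\ref{lem:ends}). The clairvoyant's set $R$ meets every path between the endpoints of a removed edge, but it may do so anywhere along the path. We show that $R$ can be enlarged by a factor of at most two so that it contains the \emph{first or last} edge of every such path. A policy can therefore hit the enlarged set without knowing it. For example, our policy for the makespan picks a random moment of time on a critical path and probes the nearest unprobed edge on each side. The approximation algorithms of~\cite{TH} do not use transitivity, whereas our guarantees fail without it.

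\subsection{Related work}

Removing one edge $(s,t)$ amounts to finding an $s$-$t$-cut of successful edges \cite[Proposition~10]{TH}. This is close to adaptive connectivity testing in graphs with random edges. For a budgeted version of that problem, Guo et al.~\cite{Guo} prove \#P-hardness and give exact and heuristic algorithms. For Pandora's Box with order constraints, Boodaghians et al.~\cite{BFLL} prove NP-hardness of approximation within a constant close to $1$.

Querying a small set that must meet the optimum is the witness set method from computing with uncertain data~\cite{BHKR}. Our probe sets need not meet the optimum, which is why we enlarge it. Working from both ends of a path is a known heuristic in lazy shortest path search~\cite{DS}, and Haeupler et al.~\cite{HHRTT} prove that bidirectional search is instance-optimal for shortest paths in multigraphs with positive weights.

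Mindolin and Chomicki~\cite{MC} study the offline problem of deleting prescribed pairs from a partial order while protecting others. They compute inclusion-minimal solutions by cutting paths at their first edges. The offline problem of deleting few edges from a general DAG so that no path of length $k$ remains was studied by Kenkre et al.~\cite{KPPS} and admits a $0.549(k+1)$-approximation~\cite{KKR}.

We turn the validated graph into a schedule with the algorithms of Graham~\cite{Gra}, Hall et al.~\cite{HSSW}, and Queyranne and Schulz~\cite{QS}. Three further tools have classical counterparts. The parametric closed sets in Lemma~\ref{lem:ends} are those of a Sidney decomposition~\cite{Sid}. Sampling in proportion to the current cost is familiar from bicriteria clustering~\cite{ADK}. The counting in Section~\ref{sec:prescribed} follows the maximal matching bound for Vertex Cover.

\section{Hardness results}\label{sec:hard}

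We reduce from Vertex Cover in graphs of bounded degree. For an undirected graph $H=(U,F)$, let $\vc(H)$ be the size of a minimum vertex cover, and let $e(X)$ be the number of edges induced by $X\subseteq U$. The randomized Gap-ETH~\cite{Din,MR} states that, for some constant $\eta>0$, randomized algorithms need time exponential in the number of variables to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates an $\eta$ fraction of the clauses. The following standard statement results from the PCP theorem~\cite{ALMSS} and the linear-size reductions of~\cite{PY}.

\begin{proposition}\label{prop:vc}
There are constants $\Delta\in\NN$ and $\gamma\in(0,1)$ such that, given a graph $H$ with $\ell$ vertices and maximum degree at most $\Delta$ and an integer $k\geq0$, it is NP-hard to distinguish $\vc(H)\le k$ from $\vc(H)\ge k+\gamma\ell$. Under the randomized Gap-ETH, the constants can be chosen so that every bounded-error randomized algorithm needs time $2^{\Omega(\ell)}$.
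\end{proposition}

We may assume that $\ell$ is large and that $k+\gamma\ell\le\ell$. Fix a constant $p$ such that $1/p$ is a power of two and $(2\Delta+7)p\le\gamma/2$, and let $M\coloneqq1/p^2$. Let $Z$ contain $M$ copies of each edge of $H$. The instance $G_H$ has vertex set $\{s,t',t\}\cup U\cup Z$ and the following edges:
\begin{itemize}
\item $(s,x)$, $(x,t')$ and $(x,t)$ for every $x\in U\cup Z$;
\item $(u,z)$ whenever $z\in Z$ is a copy of an edge incident to $u\in U$;
\item $(s,t')$, $(t',t)$ and $(s,t)$.
\end{itemize}
This is a transitive DAG with $m=3+3\ell+5M|F|=\Theta(\ell)$ edges. The edges $(s,u)$ with $u\in U$ succeed with probability $p$. The edges $(u,z)$ and $(t',t)$ always fail, and all other edges always succeed. The edge $(s,t)$ has weight $1$ and the others have weight $0$. We set
\[
T_0\coloneqq2+2\ell+2M|F|,\qquad T\coloneqq T_0-|F|+k+\lfloor(2\Delta+1)p\ell\rfloor .
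\]
Note that $T\le T_0+\ell\le m$. Let $A\coloneqq\{u\in U:\omega_{(s,u)}=1\}$, and for $X\subseteq U$ define
\[
c(X)\coloneqq T_0+|X|-2|X\cap A|-M\,e(X\cap A).
\]

\begin{lemma}\label{lem:cost}
Consider a run that removes $(s,t)$, and let $X$ be the set of $u\in U$ for which it probes $(s,u)$. Then the run makes at least $c(X)$ probes. Conversely, for any $X\subseteq U$, a policy that has probed exactly the edges $(s,u)$ with $u\in X$ can go on to remove $(s,t)$ with $c(X)$ probes in total.
\end{lemma}

\begin{proof}
Let $Z_1\subseteq Z$ consist of the copies of the edges induced by $X\cap A$. Let $Z_0\coloneqq Z\setminus Z_1$ and $U_0\coloneqq U\setminus(X\cap A)$. Then
\[
c(X)=2+|X|+|Z_1|+2|Z_0|+2|U_0|.
\]
The final graph is transitive, contains $(t',t)$ and lacks $(s,t)$, so it also lacks $(s,t')$. This accounts for two probes, in addition to the $|X|$ probes of edges $(s,u)$. For $x\in U_0$, the edge $(s,x)$ remains. Every $x\in Z_0$ has an incoming edge from $U_0$ that cannot be removed, so $(s,x)$ remains for these vertices too. Hence $(x,t')$ and $(x,t)$ are removed for every $x\in U_0\cup Z_0$. For $z\in Z_1$, at least one of $(s,z)$ and $(z,t)$ is removed. These are $c(X)$ distinct probes.

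For the converse, first probe $(s,z)$ for all $z\in Z_1$. Then probe $(z,t')$ and $(z,t)$ for all $z\in Z_0$, then $(u,t')$ and $(u,t)$ for all $u\in U_0$, and finally $(s,t')$ and $(s,t)$. There is no edge from $U_0$ to $Z_1$, so each edge is available when its turn comes. All these probes succeed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\xi\coloneqq2\exp(-2p^6\ell/\Delta^2)$. For fixed $Y\subseteq U$, the variable $M\,e(A\cap Y)$ has mean $e(Y)$, and changing one outcome changes it by at most $M\Delta$. The variable $|A|$ has mean $p\ell$. The bounded differences inequality~\cite{McD} gives
\begin{equation}\label{eq:conc}
\pr\big(|M\,e(A\cap Y)-e(Y)|>p\ell\big)\le\xi\qquad\text{and}\qquad\pr(|A|>2p\ell)\le\xi .
\end{equation}

\paragraph{Small vertex cover.}
Let $C$ be a vertex cover with $|C|\le k$. Probe $(s,u)$ for all $u\in C$, and then for all remaining neighbors $u$ of $C\cap A$. The resulting set $X$ satisfies $|X|\le k+\Delta|A|$. Every edge induced by $A$ has an endpoint in $C\cap A$, so $e(X\cap A)=e(A)$. By~\eqref{eq:conc}, with probability at least $1-2\xi$,
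\[
c(X)\le T_0+k+2\Delta p\ell-|F|+p\ell .
\]
Since $c(X)$ is an integer, it is then at most $T$, and by Lemma~\ref{lem:cost} we remove $(s,t)$ within the budget.

\paragraph{Large vertex cover.}
Let $\vc(H)\ge k+\gamma\ell$. Consider any policy, and let $X$ be the random set of $u$ for which it probes $(s,u)$. Conditioned on the policy's random choices and on everything it observes, each vertex of $U\setminus X$ still lies in $A$ independently with probability $p$. So~\eqref{eq:conc} also applies to $Y=U\setminus X$. With probability at least $1-3\xi$ we thus have
\[
|A|\le2p\ell,\qquad M\,e(A)\le|F|+p\ell,\qquad M\,e(A\setminus X)\ge e(U\setminus X)-p\ell .
\]
Moreover, $e(X\cap A)\le e(A)-e(A\setminus X)$ and $|X|+e(U\setminus X)\ge\vc(H)$. In this event,
\[
c(X)\ge T_0-|F|+\vc(H)-6p\ell\ge T+\gamma\ell-(2\Delta+7)p\ell\ge T+\gamma\ell/2 .
\]
By Lemma~\ref{lem:cost}, a policy with fewer than $T+\gamma\ell/2$ probes removes $(s,t)$ with probability at most $3\xi$. Since $T\le m=\Theta(\ell)$, there is a constant $\delta>0$ with $\delta T<\gamma\ell/2$ and $3\xi\le2^{-\delta m}$ for all large $\ell$. This proves the NP-hardness.

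\paragraph{Proof of \ref{it:poly} and \ref{it:exp}.}
Suppose that a polynomial-time policy with $(1+\delta)T$ probes has ratio $\rho\le2^{\delta m/2}$. Simulate it on $G_H$ for $\lceil4\rho\rceil$ independent outcomes, and accept if some run removes $(s,t)$. If $\vc(H)\le k$, each run does so with probability at least $1/(2\rho)$, so we accept with probability at least $1-e^{-2}$. If $\vc(H)\ge k+\gamma\ell$, we accept with probability at most $\lceil4\rho\rceil2^{-\delta m}=o(1)$. The test takes time $\rho\cdot\ell^{O(1)}$, so both statements follow from Proposition~\ref{prop:vc}.

\paragraph{Proof of \ref{it:make}.}
Give $s$ and $t$ duration $m$ and all other tasks duration $1$. The critical path has length between $2m$ and $2m+3$ if $(s,t)$ remains, and between $m$ and $m+3$ otherwise. If $\vc(H)\le k$ and $m$ is large, the optimal expected makespan is at most $m+4$. A $(2-\eps)$-approximation must then remove $(s,t)$ with probability at least $\eps-8/m$, and the same test applies.
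\end{proof}

The next lower bound does not depend on running time.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $k\coloneqq4B$ and take a total order on tasks $v_1,\dots,v_{2k}$ of unit duration. The edges $(v_{2i-1},v_{2i})$ have weight $1$ and success probability $T/k$. All other edges have weight $0$ and always fail. After $j$ successes, the remaining weight is $k-j$ and the optimal makespan is $2k-j$.

A policy with $B$ probes has at most $BT/k=T/4$ successes in expectation. The clairvoyant has $\min\{J,T\}$ successes, where $J$ is binomial with mean $T$ and variance at most $T$. We have
\[
\EE[\min\{J,T\}]=T-\tfrac12\EE|J-T|\ge T-\tfrac12\sqrt T\ge T/2 .
\]
So the expected costs differ by at least $T/4$, while $\opt_T(\omega)\le2k=8B$.
\end{proof}

\begin{remark*}
Theorems~\ref{thm:main} and~\ref{thm:prescribed} need both transitivity and a restriction on the costs. Take a path $v_1,\dots,v_n$ on which exactly one unknown edge succeeds. Add the edge $(v_1,v_n)$, which succeeds and carries all the weight. The clairvoyant removes it with two probes, while a policy must search the path. Now complete the graph to a total order with successful edges, and let the path edges cost $n^2$ and all other edges cost $1$. The clairvoyant pays at most $2n^2$, while every policy that always removes $(v_1,v_n)$ pays $\Omega(n^3)$ on some outcome.
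\end{remark*}

\section{The approximation algorithm}\label{sec:alg}

We write $u<v$ if $(u,v)\in E$. The following lemma is used only in the analysis: the policies know neither $R$ nor $R^+$.

\begin{lemma}\label{lem:ends}
Let $G=(V,E)$ be a transitive DAG, and let $R\subseteq E$ be such that $E\setminus R$ is transitive. There is a set $R^+$ with $R\subseteq R^+\subseteq E$ and $|R^+|\le2|R|$ such that, for every $(u,v)\in R$, every $u$-$v$-path in $G$ has its first or its last edge in $R^+$.
\end{lemma}

\begin{proof}
We construct a set $R_\lambda$ with the path property for every $\lambda>0$, and then choose $\lambda$ at random.

Fix $u\in V$. Call a set $X\subseteq\{z:u<z\}$ \emph{closed} if $u<y<z$ and $z\in X$ imply $y\in X$. Give each $z>u$ the score $\lambda$ if $(u,z)\in R$, and $-1$ otherwise. Let $X_u$ be a closed set of maximum total score, and of maximum cardinality subject to this. Symmetrically, for $v\in V$, call $Y\subseteq\{z:z<v\}$ closed if $z<y<v$ and $z\in Y$ imply $y\in Y$. Give each $z<v$ the score $1/\lambda$ if $(z,v)\in R$, and $-1$ otherwise, and choose $Y_v$ in the same way. Let
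\[
R_\lambda\coloneqq R\cup\{(u,z):u\in V,\ z\in X_u\}\cup\{(z,v):v\in V,\ z\in Y_v\}.
\]

\paragraph{The path property.}
Let $(u,v)\in R$ and $I\coloneqq\{z:u<z<v\}$. We claim that $Z\coloneqq I\setminus(X_u\cup Y_v)$ is empty. Suppose that it is not. If $z\in I\setminus Y_v$ and $u<y<z$, then $y\in I$ by transitivity, and $y\notin Y_v$ because $Y_v$ is closed. Hence $X_u\cup Z=X_u\cup(I\setminus Y_v)$ is closed. By the choice of $X_u$, the total score of $Z$ for $u$ is negative. By symmetry, so is its total score for $v$. These two facts read
\[
|\{z\in Z:(u,z)\in R\}|<\frac{|Z|}{1+\lambda},\qquad|\{z\in Z:(z,v)\in R\}|<\frac{\lambda|Z|}{1+\lambda}.
\]
The right-hand sides sum to $|Z|$. So some $z\in Z$ has $(u,z),(z,v)\in E\setminus R$, which contradicts the transitivity of $E\setminus R$.

A $u$-$v$-path with one edge lies in $R$. For a longer path, let $(u,z)$ and $(z',v)$ be its first and last edge, so that $z\in I$, and $z=z'$ or $z<z'$. If $z\in X_u$, the first edge is in $R_\lambda$. Otherwise $z\in Y_v$, hence $z'\in Y_v$, and the last edge is in $R_\lambda$.

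\paragraph{The size.}
Draw $\lambda$ with $\pr(\lambda>r)=1/(1+r^2)$ for all $r>0$. Then $1/\lambda$ has the same distribution as $\lambda$. Fix $u$, and let $R_u$ be the set of edges of $R$ leaving $u$. For a closed set $X$, let $a(X)$ be the number of $z\in X$ with $(u,z)\in R$, and let $b(X)\coloneqq|X|-a(X)$. The maximum score $g(\lambda)=\max_X(\lambda a(X)-b(X))$ is convex and piecewise linear on $(0,\infty)$. Let $r_1<\dots<r_k$ be its breakpoints, and let $a_j\lambda-b_j$, for $j=0,\dots,k$, be its consecutive pieces. In the interior of piece $j$, every maximizer $X$ has $a(X)=a_j$ and $b(X)=b_j$.

Convexity gives $0\le a_0<\dots<a_k\le|R_u|$, and continuity gives $b_j-b_{j-1}=r_j(a_j-a_{j-1})$. The empty set is closed, so $g\ge0$ and hence $b_0=0$. Therefore
\[
\EE[b(X_u)]=\sum_{j=1}^k\pr(\lambda>r_j)(b_j-b_{j-1})=\sum_{j=1}^k\frac{r_j}{1+r_j^2}(a_j-a_{j-1})\le\frac{|R_u|}{2}.
\]
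So the sets $X_u$ together contribute at most $|R|/2$ edges outside $R$ in expectation. By symmetry, so do the sets $Y_v$. Thus $\EE|R_\lambda|\le2|R|$, and we take $R^+\coloneqq R_\lambda$ for a suitable $\lambda$.
\end{proof}

For the rest of this section, fix an objective, an outcome $\omega$ and a budget $T<N/2$. Let $R$ be an $\omega$-removable set with $|R|\le T$ that attains $\opt_T(\omega)$, and let $R^+$ be as in Lemma~\ref{lem:ends}.

Consider any stage of the probing process, a path $P$ in $\red(E')$ and a vertex $v$ on $P$. Let $Q(P,v)$ consist of the last unprobed edge of $P$ before $v$ and the first unprobed edge of $P$ after $v$, as far as these exist. This is a set of at most two available edges, and of at most one if $v$ is an endpoint of $P$. Available edges stay available until they are probed, so a policy can probe any set of them. We call $v$ \emph{clean on $P$} if $Q(P,v)\cap R^+=\emptyset$. The clairvoyant keeps all precedences between clean vertices.

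\begin{lemma}\label{lem:clean}
If $u$ comes before $v$ on $P$ and both are clean on $P$, then $(u,v)\in E\setminus R$.
\end{lemma}

\begin{proof}
Every probed edge of $P$ has failed and so lies in $E\setminus R$. If all edges of $P$ between $u$ and $v$ have been probed, the transitivity of $E\setminus R$ gives the claim. Otherwise, let $(u',z)$ and $(z',v')$ be the first and the last unprobed edge between $u$ and $v$; they may coincide. They belong to $Q(P,u)$ and $Q(P,v)$, respectively, so neither is in $R^+$. Lemma~\ref{lem:ends}, applied to the subpath from $u'$ to $v'$, gives $(u',v')\in E\setminus R$. Together with the failed edges from $u$ to $u'$ and from $v'$ to $v$, this edge forms a $u$-$v$-path in $E\setminus R$, and transitivity again gives the claim.
\end{proof}

Each of our policies works in $N$ rounds. It uses a \emph{potential} $\Phi(E')\ge0$ that does not increase when an edge is removed. In a round with $\Phi(E')=0$ it probes nothing. Otherwise it probes a random set $Q$ of available edges. We will show that, conditioned on the previous rounds,
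\begin{equation}\label{eq:miss}
\Phi(E')\cdot\pr(Q\cap R^+=\emptyset)\le\opt_T(\omega).
\end{equation}

\begin{lemma}\label{lem:rounds}
If \eqref{eq:miss} holds in every round, then the expected potential after $N$ rounds is at most $\frac{N}{N-2T}\opt_T(\omega)$.
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the potential at the start of round $i$, let $\Phi_{N+1}$ be the final potential, and let $Q_i$ be the set probed in round $i$. The sets $Q_i$ are disjoint and $|R^+|\le2T$, so at least $N-2T$ of them miss $R^+$. Since the potential does not increase,
\[
(N-2T)\,\Phi_{N+1}\le\sum_{i=1}^N\Phi_i\,\ind{Q_i\cap R^+=\emptyset}.
\]
By~\eqref{eq:miss}, each summand has expectation at most $\opt_T(\omega)$.
\end{proof}

\paragraph{A policy for the remaining weight.}
Let $\Phi(E')\coloneqq w(E')$. In each round, draw an edge $(u,v)\in E'$ with probability proportional to its weight. Take any $u$-$v$-path $P$ in $\red(E')$ and probe its first and last unprobed edge, that is, the set $Q\coloneqq Q(P,u)\cup Q(P,v)$.

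If $Q$ misses $R^+$, then $(u,v)\notin R$ by Lemma~\ref{lem:clean}. So the left-hand side of~\eqref{eq:miss} is at most $w(E'\setminus R)\le w(E\setminus R)=\opt_T(\omega)$.

\paragraph{A policy for the makespan.}
Let $\Phi(E')$ be the largest total duration of the tasks on a path in $E'$, and let $P$ be a path that attains it. As durations are positive, $P$ lies in $\red(E')$. In each round, draw a task $v$ on $P$ with probability $d_v/\Phi(E')$ and probe $Q\coloneqq Q(P,v)$.

The left-hand side of~\eqref{eq:miss} is the total duration of the tasks that are clean on $P$. By Lemma~\ref{lem:clean}, the clairvoyant has to process these tasks one after another. So~\eqref{eq:miss} holds for any number of machines.

\paragraph{A policy for the weighted completion time.}
For $u,v\in V$, let $\beta_{uv}\coloneqq d_ud_v/(2\mu)+\ind{u=v}\,d_u^2/2$. The potential $\Phi(E')$ is the value of the standard relaxation below, in which the last sum ranges over ordered pairs.
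\begin{alignat}{2}
\min\ \sum_{v\in V}w_vC_v\quad\text{s.t.}\quad C_v-C_u&\ge d_v&\qquad&\text{for all }(u,v)\in\red(E'),\label{eq:prec}\\
C_v&\ge d_v&&\text{for all }v\in V,\label{eq:dur}\\
\sum_{v\in S}d_vC_v&\ge\sum_{u,v\in S}\beta_{uv}&&\text{for all }S\subseteq V.\label{eq:load}
\end{alignat}
The constraints~\eqref{eq:prec} imply the same inequalities for all edges of $E'$, so the potential does not increase when an edge is removed. We use the following known facts.

\begin{proposition}[\cite{HSSW,QS}]\label{prop:lp}
The completion times of every schedule on $\mu$ identical machines satisfy \eqref{eq:dur} and \eqref{eq:load}. The constraints \eqref{eq:load} can be separated in polynomial time. From an optimal solution of the linear program, one can compute in polynomial time a schedule that respects $E'$ and has weighted completion time at most $4\Phi(E')$, and at most $2\Phi(E')$ if $\mu=1$.
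\end{proposition}

The policy obtains its probes from the dual. The ellipsoid method~\cite{GLS} yields an optimal dual solution of polynomial support. Let $f_{uv},x_v,y_S\ge0$ be its multipliers for \eqref{eq:prec}, \eqref{eq:dur} and \eqref{eq:load}, and put $\sigma_v\coloneqq x_v+d_v\sum_{S\ni v}y_S$. Dual feasibility and strong duality read
\begin{gather}
\sigma_v+\sum_uf_{uv}=w_v+\sum_zf_{vz}\qquad\text{for all }v\in V,\notag\\
\Phi(E')=\sum_{(u,v)\in\red(E')}f_{uv}d_v+\sum_vx_vd_v+\sum_Sy_S\sum_{u,v\in S}\beta_{uv}.\label{eq:dual}
\end{gather}
So $f$ is an acyclic flow with supplies $\sigma_v$ and demands $w_v$. Decompose it into polynomially many paths $P$ in $\red(E')$, possibly consisting of one vertex, with values $f_P$. The paths starting at $u$ have total value $\sigma_u$, those ending at $v$ have total value $w_v$, and those using $(u,v)$ have total value $f_{uv}$.

To define the distribution of $Q$, consider an auxiliary experiment. Independently for each $u\in V$, draw a path $P_u$ starting at $u$, choosing $P$ with probability $f_P/\sigma_u$. If $\sigma_u=0$, let $P_u$ consist of $u$ alone. Let $t_u$ be the last vertex of $P_u$, and for $z$ on $P_u$ let
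\[
Q_{u,z}\coloneqq Q(P_u,z)\cup Q(P_u,t_u).
\]
Then $|Q_{u,z}|\le3$ and $|Q_{u,u}|\le2$. We place
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} mass $\sigma_ud_z$ on the set $Q_{u,z}$, for every $u$ and every $z\ne u$ on $P_u$;
\item\label{it:b} mass $x_ud_u$ on the set $Q_{u,u}$, for every $u$;
\item\label{it:c} mass $y_S\beta_{uv}$ on the set $Q_{u,u}\cup Q_{v,v}$, for every $S$ and all $u,v\in S$.
\end{enumerate}
Let $\nu(Q)$ be the expected total mass on a set $Q$. The expected masses of the three types are the three sums in~\eqref{eq:dual}, so $\sum_Q\nu(Q)=\Phi(E')$. Each term depends on at most two of the paths. Hence $\nu$ has polynomial support and can be computed in polynomial time. In each round, the policy computes $\nu$ and probes $Q$ with probability $\nu(Q)/\Phi(E')$. This takes at most four probes.

\begin{lemma}\label{lem:wct}
This distribution satisfies \eqref{eq:miss}.
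\end{lemma}

\begin{proof}
Let $C^*$ be the completion times of an optimal schedule for $E\setminus R$. Fix the paths $P_u$, and let $K\coloneqq\{u:Q_{u,u}\cap R^+=\emptyset\}$. We claim that, for every $u$,
\begin{equation}\label{eq:path}
C^*_{t_u}\ge\ind{u\in K}\,C^*_u+\sum_{z\in P_u,\,z\ne u}d_z\,\ind{Q_{u,z}\cap R^+=\emptyset}.
\end{equation}
If $t_u$ is not clean on $P_u$, the right-hand side is zero. Otherwise, the indicators select exactly the clean vertices $z_1,\dots,z_r=t_u$ of $P_u$. By Lemma~\ref{lem:clean}, these form a chain in $E\setminus R$, so $C^*_{t_u}\ge C^*_{z_1}+\sum_{i\ge2}d_{z_i}$. This is~\eqref{eq:path} if $z_1=u$. If $z_1\ne u$, it implies~\eqref{eq:path} because $C^*_{z_1}\ge d_{z_1}$.

Next, we apply \eqref{eq:dur} to $C^*$, and \eqref{eq:load} to $C^*$ and the sets $S\cap K$. This gives
\begin{equation}\label{eq:starts}
\sum_{u\in K}\sigma_uC^*_u=\sum_{u\in K}x_uC^*_u+\sum_Sy_S\sum_{u\in S\cap K}d_uC^*_u\ge\sum_{u\in K}x_ud_u+\sum_Sy_S\sum_{u,v\in S\cap K}\beta_{uv}.
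\end{equation}
The right-hand side is the mass of types \ref{it:b} and \ref{it:c} on sets that miss $R^+$. Multiply \eqref{eq:path} by $\sigma_u$, sum over $u$, and insert \eqref{eq:starts}. We find that $\sum_u\sigma_uC^*_{t_u}$ is at least the mass of all three types on sets that miss $R^+$. Taking expectations over the paths,
\[
\sum_{Q:\,Q\cap R^+=\emptyset}\nu(Q)\le\EE\Big[\sum_u\sigma_uC^*_{t_u}\Big]=\sum_vw_vC^*_v=\opt_T(\omega),
\]
since the paths ending at $v$ have total value $w_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each policy makes at most $q$ probes and spends polynomial time per round. None of them refers to $R$, $T$ or the probabilities. All three satisfy~\eqref{eq:miss}, so by Lemma~\ref{lem:rounds} the final potential $\Phi$ has expectation at most $\frac{N}{N-2T}\opt_T(\omega)$. It remains to relate the cost to $\Phi$.

The remaining weight equals $\Phi$. With unlimited machines, we start every task as early as $E'$ allows. For the makespan, this schedule has cost $\Phi$. For the weighted completion time it has cost at most $\Phi$, since its completion times form the componentwise smallest solution of \eqref{eq:prec} and \eqref{eq:dur}. For the makespan on $\mu$ machines, list scheduling~\cite{Gra} finishes by time $\Phi+\sum_vd_v/\mu\le\Phi+\opt_T(\omega)$. The last two rows follow from Proposition~\ref{prop:lp}.
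\end{proof}

\section{The algorithm for prescribed edges}\label{sec:prescribed}

Let $S\subseteq E$ be the set to be removed. At any stage, call an edge $(u,v)\in E$ \emph{wanted} if, for some $(s,t)\in S$, there are paths of failed edges from $s$ to $u$ and from $v$ to $t$. These paths may have length zero, so the edges of $S$ are wanted. For $(u,v)\in E'$, let $I(u,v)\coloneqq\{z:(u,z),(z,v)\in E'\}$.

The policy may give each edge a \emph{tail mark} and a \emph{head mark}. Initially there are no marks. It stops as soon as $E'$ contains no wanted edge, or some wanted edge has failed. Until then, it repeats the following steps.
\begin{enumerate}
\item Choose a wanted edge $(u,v)\in E'$ that minimizes $|I(u,v)|$. If $I(u,v)=\emptyset$, probe $(u,v)$ and skip the other two steps.
\item For every $z\in I(u,v)$ such that $(u,z)$ has no tail mark and $(z,v)$ has no head mark, add both marks. Call these two edges \emph{partners}.
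\item Take a $u$-$v$-path in $\red(E')$. Probe its first edge if that edge has a tail mark, and its last edge otherwise.
\end{enumerate}

\begin{lemma}\label{lem:marks}
Every edge that the policy probes is available. Every edge probed in Step~3 is marked. An edge is not wanted at the time it receives a mark.
\end{lemma}

\begin{proof}
An edge probed in Step~1 has not failed, and it lies in $\red(E')$ because $E'$ is transitive. Now let $z\in I(u,v)$. The sets $I(u,z)$ and $I(z,v)$ are proper subsets of $I(u,v)$, so neither $(u,z)$ nor $(z,v)$ is wanted. This proves the last statement. If one of these two edges had failed, the other would be wanted. So both are unprobed, and the edge chosen in Step~3 is available.

For the second statement we use an invariant. Whenever $(x,y),(y,z)\in E'$, a tail mark on $(x,z)$ implies a tail mark on $(x,y)$, and a head mark on $(x,z)$ implies a head mark on $(y,z)$. Removing an edge preserves this. Suppose that Step~2 gives $(u,z)$ a tail mark, and let $(u,y),(y,z)\in E'$, so that $y\in I(u,v)$. Before the step, $(z,v)$ had no head mark, and by the invariant neither had $(y,v)$. So $(u,y)$ either had a tail mark or receives one. The argument for head marks is symmetric.

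Let $(u,z)$ and $(z',v)$ be the first and last edge of the path in Step~3. If $(u,z)$ has no tail mark, then $(z,v)$ has a head mark by Step~2. Then $(z',v)$ has one too, because $z=z'$ or by the invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prescribed}]
Let $R\supseteq S$ be $\omega$-removable. Every wanted edge lies in $R$, since otherwise $E\setminus R$ would contain an $s$-$t$-path for some $(s,t)\in S$. So no wanted edge fails. Each iteration probes a new edge, so the policy stops after at most $m$ iterations, and by then it has removed $S$.

Two partners form a path between the endpoints of a wanted edge, so at least one of them is in $R$. By Lemma~\ref{lem:marks}, every probed edge is therefore in $R$ or is a partner of an edge in $R$. An edge has one partner for each of its at most two marks. Hence there are at most $3|R|$ probes.

Now let $S=\{(s,t)\}$. When an edge $(x,y)$ receives a tail mark, there is a path of failed edges from $s$ to $x$. When it receives a head mark, there is such a path from $y$ to $t$. An edge that received both marks would thus be wanted when it received the second, contradicting Lemma~\ref{lem:marks}. So every edge has at most one partner, and there are at most $2|R|$ probes.

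\paragraph{The lower bound.}
Let $k\geq1$. Take a chain $L$ of $k$ vertices with first vertex $s$, an antichain $Z$ of $k^2$ vertices, and a chain $L'$ of $k$ vertices with last vertex $t$. Every vertex of $L$ precedes every vertex of $Z\cup L'$, and every vertex of $Z$ precedes every vertex of $L'$. The edges inside $L$ and inside $L'$ fail. For each $z\in Z$, exactly one of $(s,z)$ and $(z,t)$ fails. It is the one that the given deterministic policy probes first, or an arbitrary one if it probes neither. All other edges succeed.

To remove $(s,t)$, the policy must remove $(s,z)$ or $(z,t)$ for every $z\in Z$, so it probes both. The edge $(s,z)$ is available only after all other edges from $L$ to $z$ are removed, and similarly for $(z,t)$. So the policy makes at least $2k^3$ probes.

On the other hand, let $U\coloneqq L\cup\{z\in Z:(s,z)\text{ fails}\}$, and let $R$ be the set of edges leaving $U$. All edges of $R$ succeed, $E\setminus R$ is transitive, $(s,t)\in R$, and $|R|=k^3+k^2$. The ratio is at least $2k/(k+1)$, which tends to $2$.
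\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:double}]
Choose one of the $k$ edges of positive weight uniformly at random, and run the policy of Theorem~\ref{thm:prescribed} on it for at most $2T$ probes. If the clairvoyant removes $R$, where $|R|\le T$, then we remove the chosen edge whenever it lies in $R$. So for every $\omega$ our expected reward is at least $w(R)/k$.
\end{proof}

\end{document}
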